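# The Privacy Cost of Universally Optimal Variant Lookup and Cohort Discovery with Correlated Counts

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We find, up to absolute constants, the budget one release needs to match $\epsilon$-private mechanisms tailored to arbitrary joint priors ($\epsilon\le1$, large databases)
- One correlated count raises the budget for variant lookup from $\epsilon$ to order $\epsilon^{3/4}$
- With one correlated count, cohort discovery costs order $\epsilon^{3/4}$ for convex losses and order $\epsilon^{2/3}$ for quasiconvex losses
- With $d\ge\max\{1,\ln(1/\epsilon)\}$ correlated counts, all three budgets have order $\sqrt{\epsilon d}$

## SUMMARY

Cho, Simmons, Kim, and Berger showed that one $\epsilon$-differentially private count serves every variant lookup or cohort discovery user as well as a mechanism designed for that user. Their priors describe only the queried count. Here, we determine the cost of extending this guarantee to arbitrary joint priors over the queried count and $d\ge1$ other counts. For $0<\epsilon\le1$ and at least $2(d+1)/\epsilon$ individuals, the necessary and sufficient budget under pure differential privacy is, up to absolute constant factors,

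$$\Lambda(\epsilon,D)=\min\left\{(\epsilon D)^{1/2},\ (\epsilon D)^{\frac{D+2}{2D+2}}\right\}.$$

We have $D=d$ for variant lookup and for convex losses, and $D=d+1$ for the full class of quasiconvex losses introduced by Cho et al. The lower bounds hold even for releases that inspect individual records. For every fixed $d$, independent geometric noise on each count needs a polynomially larger budget for variant lookup as $\epsilon\to0$.

## INTRODUCTION

A biomedical database rarely knows what its users believe or which errors they fear most. For a single count, it does not need to know. Ghosh et al. (2012) proved that a count perturbed with geometric noise can be post-processed into an optimal private answer for every prior and every symmetric monotone loss. Cho et al. (2020) extended this universal optimality to asymmetric losses whose shape varies with the true count. They deduced the same property for variant lookup, which asks whether a count is positive.

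A user's knowledge may involve more than one count. The number of carriers of a variant can be related to the counts of nearby variants, diagnoses, or ancestry groups. A mechanism designed for this user could consult those counts as well. Exact universal optimality is known to fail for priors over whole databases (Ghosh et al., 2012) and for bundles of counts (Brenner and Nissim, 2014). Brenner and Nissim proposed looking for approximate versions. These impossibility results leave open whether a modest increase in the privacy budget, such as doubling it, would restore the guarantee.

Here, we show that no constant factor suffices, even with one additional count, and we find the correct budget. Our upper and lower bounds agree up to constants that depend on neither $\epsilon$ nor $d$. They also separate the two workflows of Cho et al. For an isolated count, variant lookup and general cohort discovery need the same budget. With correlated counts, their budgets have different exponents.

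## RESULTS

### Overview of the Setting

The database holds a target count $x$ and auxiliary counts $v=(v_1,\dots,v_d)$. The server knows which counts these are and makes one release. Each user has a prior, which may correlate $x$ with $v$, and a loss $\ell(x,y)$ for the answer $y$.

A *tailored* mechanism is an $\epsilon$-differentially private ($\epsilon$-DP) mechanism that reads $(x,v)$ and is chosen with knowledge of the user. A release *matches level $\epsilon$* if every user can post-process it to do at least as well as every tailored mechanism. The *price* is the infimum of the privacy parameters of such releases. Table 1 lists its order.

**Table 1. Order of the price for $0<\epsilon\le1$ and sufficiently large databases**

| Auxiliary counts | Lookup or convex losses | Quasiconvex losses | Lookup with geometric noise (lower bound) |
|---|---|---|---|
| $0$ (Cho et al.) | $\epsilon$ | $\epsilon$ | $\epsilon$ |
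| $1$ | $\epsilon^{3/4}$ | $\epsilon^{2/3}$ | $\epsilon^{2/3}$ |
| $2$ | $\epsilon^{2/3}$ | $\epsilon^{5/8}$ | $\epsilon^{4/7}$ |
| $3$ | $\epsilon^{5/8}$ | $\epsilon^{3/5}$ | $\epsilon^{6/11}$ |
| $d\ge\max\{1,\ln(1/\epsilon)\}$ | $\sqrt{\epsilon d}$ | $\sqrt{\epsilon d}$ | $\sqrt{\epsilon d}$ |

### Variant Lookup with Correlated Counts

Consider a user who believes that $v$ lies on a grid of spacing $L$, and that each grid point determines whether $x$ is $0$ or $1$. A tailored mechanism obtains log-odds of order $\epsilon L$ from $v$. A release with budget $\eta$ obtains log-odds of order $\eta$ from $x$ directly. Once $L$ exceeds a constant multiple of $\eta/\epsilon$, the release must also exploit the grid, without knowing how the user has labeled it. Random labels make this difficult and give our lower bound (Theorem 2).

The gap can be large when no extra budget is allowed. Take $\epsilon=0.2$, with 1,000 auxiliary counts and 10,000 individuals. Every $\epsilon$-DP release leaves some lookup user with error probability at least 45%, while a tailored mechanism errs with probability below 0.02% (Corollary 2.1).

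Our matching release has three parts: a noisy vector of counts, a noisy copy of $x$, and one additional private bit (Theorem 3). The user evaluates a tailored mechanism on the noisy vector and removes most of the resulting bias with the bit. The copy of $x$ then shifts the answer toward the truth, which compensates for the remaining bias.

### Cohort Discovery with Correlated Counts

Estimating $x$ amounts to answering all the questions "is $x>k$?". For a convex loss, the answers need not be consistent, because adding them up can only reduce the loss. Absolute error, squared error, and the asymmetric linear losses of Vinterbo et al. (2012) are therefore served by the same release as lookup.

The losses allowed by Cho et al. can penalize only overestimates at one count and only underestimates at the next. Such losses let the hard grid extend along the $x$ axis too. This replaces $d$ by $d+1$ in the lower bound, and our construction shows that there is no further cost.

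## DISCUSSION

Our bounds concern worst-case priors, and the hard priors are not population-genetic models. If individuals are independent and identically distributed, auxiliary counts give no advantage. In that case, the count vectors conditioned on $x$ and on $x+1$ can be coupled by changing one record. Averaging a tailored mechanism over $v$ given $x$ then gives an $\epsilon$-DP function of $x$, to which the theorems of Cho et al. apply.

Our constants are not optimized. The simple version of our release has budget $14\sqrt{\epsilon D}$. The version that attains the optimal exponent has a very large constant, and we make no claim that its post-processing is efficient.

We leave open the price for nonconvex losses that depend only on $y-x$, and the price when the target count is chosen after the release. It would also be useful to know how much of the gap survives under realistic models of relatedness and population structure.

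## STAR★METHODS

## METHOD DETAILS

### Review of Differential Privacy

A database consists of $n$ records in $\{0,1\}^{d+1}$, with column sums $(x,v)$. A mechanism is $\eta$-DP if replacing one record changes the probability of any event by a factor of at most $e^\eta$ (Dwork et al., 2006). Replacing $j$ records changes it by a factor of at most $e^{j\eta}$. Privacy parameters add under composition and do not increase under post-processing.

For a vector, $|\cdot|$ denotes the maximum norm. One replacement can change every count by one. Hence a mechanism $Q$ that reads only a vector of counts $s$ is $\epsilon$-DP exactly when its output probabilities satisfy

$$Q_y(s)\le e^{\epsilon|s-s'|}Q_y(s')\quad\text{for all }y,s,s'.$$

A user has a prior over databases and a loss from one of three classes.

- **Lookup losses.** Here $y\in\{0,1\}$, with $\ell(0,0)\le\ell(0,1)$ and $\ell(x,1)\le\ell(x,0)$ for $x>0$. The *uniform* loss is the indicator of a wrong answer.
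- **Quasiconvex losses.** Here $y\in\{0,\dots,n\}$, and $\ell(x,\cdot)$ is nonincreasing up to $x$ and nondecreasing from $x$ on.
- **Convex losses.** These are the quasiconvex losses for which $\ell(x,k+1)-\ell(x,k)$ is nondecreasing in $k$.

In our theorems, $D=d$ for the lookup and convex classes, and $D=d+1$ for the quasiconvex class. We write $\operatorname{expit}(t)=1/(1+e^{-t})$ and denote its inverse by $\operatorname{logit}$. The logarithms of $\operatorname{expit}(t)$, $1-\operatorname{expit}(t)$, and their product are all 1-Lipschitz.

### Previous Results on Universal Optimality

The case $d=0$ is settled by Theorems 2 and 3 of Cho et al.

**Theorem 1** (Cho et al., 2020; restated). *Without auxiliary counts, the $\epsilon$-DP truncated geometric mechanism matches level $\epsilon$ for all lookup and quasiconvex losses.*

Cho et al. also remark, following Ghosh et al., that consulting finer features of the data does not help. The argument of Ghosh et al. scores a mechanism on the worst database with each count, so it does not cover joint priors. Schmutte and Yoder (2022) study when reading only the statistic suffices for a Bayesian user.

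Approximate universality has been studied with the budget held fixed. Zeng et al. (2013) obtain a factor-two approximation in loss for count-range queries. Zhang (2026) finds optimal value-of-information ratios under local privacy. We instead require the full tailored utility and measure the budget. Hillebrand et al. (2026) post-process geometric noise into unbiased estimates of general functions of several counts. Those estimates need not lie in $[0,1]$, whereas ours must be usable as probabilities.

We borrow several tools. The lower bound combines the packing method of Hardt and Talwar (2010) with a second-moment bound for random signs. The construction uses their $K$-norm noise, in the maximum-norm form studied by Steinke and Ullman (2016). Releasing one bit correlated with public random signs is familiar from local privacy (Bassily and Smith, 2015; Duchi et al., 2018). Randomly shifted grids at dyadic scales are familiar from metric embeddings (Indyk and Thaper, 2003).

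### Our Approach: Lower Bounds for Arbitrary Releases

**Theorem 2.** *Let $d\ge1$, $0<\epsilon\le1$, and $n\ge2D/\epsilon$. If an $\eta$-DP release matches level $\epsilon$ for one of the three classes, then*

$$\eta\ge\Lambda(\epsilon,D)/50.$$

*For $D=d$, it is enough that the release matches level $\epsilon$ for any one of uniform lookup loss, absolute error, or squared error.*

The proof rests on the following family of users.

**Lemma 1.** *Let $D\in\{d,d+1\}$ and $\epsilon,\eta>0$, and let $L\ge2$ be an integer. Suppose that $\theta:=\eta L/D\le1/2$ and $n\ge2D/\eta$. For every $\eta$-DP release there is a user for whom a tailored mechanism has expected loss $1/(1+e^{\epsilon(L-1)/2})$, while every post-processing of the release has expected loss at least*

$$\frac1{1+e^\eta}-\frac52De^D\theta^{(D+2)/2}.$$

*If $D=d$, then $x$ is uniform on $\{0,1\}$, and the loss can be any of the three named in Theorem 2. If $D=d+1$, the loss is quasiconvex.*

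*Proof.* **The users.** Choose an even integer $M\in[1/\theta,2/\theta]$, so that $LM\le2D/\eta\le n$. Let $G=\{0,L,\dots,(M-1)L\}$. A *site* is a pair $g=(a,v)$ with $v\in G^d$, where $a=0$ if $D=d$ and $a\in G$ if $D=d+1$. There are $M^D$ sites.

Partition the sites into pairs that differ by $L$ in the coordinate $v_1$ and agree elsewhere. Independently for each pair, give a uniformly chosen member the label $\sigma_g=+1$ and the other the label $-1$.

Site $(a,v)$ represents the counts $(a+1,v)$ if its label is $+1$, and $(a,v)$ otherwise. We realize any vector of counts by the database in which each column has its ones at the top. The prior is uniform over the resulting $M^D$ databases. The loss is

$$\ell(x,y)=\begin{cases}\mathbf 1\{y<x\}&\text{if }x\equiv1\pmod L,\\ \mathbf 1\{y>x\}&\text{otherwise.}\end{cases}$$

This loss is quasiconvex. When $D=d$, it equals the uniform lookup loss of $\mathbf 1\{y>0\}$ on the support of the prior. Absolute and squared error are at least as large there, with equality for $y\in\{0,1\}$.

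**A tailored mechanism.** Let $S_+$ be the set of count vectors with label $+1$, and put

$$f(s)=\epsilon(L-1)/2-\epsilon\min\{\operatorname{dist}(s,S_+),\,L-1\}.$$

With probability $\operatorname{expit}f(s)$, output the largest value of $x$ in the support of the prior. Otherwise output $0$. This mechanism is $\epsilon$-DP because $f$ is $\epsilon$-Lipschitz. Count vectors from distinct sites are at distance at least $L-1$, which gives the stated loss.

**An arbitrary release.** Let $p_g^+$ and $p_g^-$ be the output densities of the release on the two possible databases of site $g$, with respect to a common measure. Put $p_g=(p_g^++p_g^-)/2$. None of these depends on the labels.

The two databases of a site differ in one record. Corresponding databases of paired sites $g,g'$ differ in $L$ records. Any two of our databases differ only in the first $LM$ records. Therefore, almost everywhere,

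$$\frac{|p_g^+-p_g^-|}{2}\le\tanh(\eta/2)\,p_g,\qquad |p_g-p_{g'}|\le\frac{\eta L}{2}(p_g+p_{g'}),\qquad \max_g p_g\le e^{2D}\min_g p_g.\tag{1}$$

It suffices to consider deterministic post-processings $y(\omega)$. Let $\chi_a(\omega)=1$ if $y(\omega)>a$, and $-1$ otherwise. The loss at site $g=(a,v)$ is $(1-\sigma_g\chi_a)/2$. We use the identity

$$\sigma_gp_g^{\sigma_g}=\tfrac12(p_g^+-p_g^-)+\sigma_gp_g.\tag{2}$$

Put $\bar p=M^{-D}\sum_gp_g$ and $q_g=p_g/\sum_{h}p_h$. By (1) and (2), the expected loss $R$ satisfies

$$1-2R\le\tanh(\eta/2)+\int\bar p\,\sum_a\chi_a\sum_v\sigma_{(a,v)}q_{(a,v)}.$$

Let $S_j=\sum_{a\le j}\sum_v\sigma_{(a,v)}q_{(a,v)}$. Since $\chi_a$ changes sign at most once as $a$ increases, the double sum in the integral is at most $3\max_j|S_j|$. This bound does not depend on the post-processing.

Fix $\omega$ and average over the labels. The sequence $S_j$ has independent centered increments. By (1), we have $\max_gq_g\le e^{2D}M^{-D}\le e^{2D}\theta^D$. The variance of the last term of the sequence is therefore

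$$\sum_{\text{pairs}}(q_g-q_{g'})^2\le\frac{(\eta L)^2}{4}\cdot2\max_gq_g\le\frac{(\eta L)^2}{2}e^{2D}\theta^D.$$

Doob's $L^2$ inequality gives

$$3\,\mathbb E\max_j|S_j|\le3\sqrt2\,\eta Le^D\theta^{D/2}\le5De^D\theta^{(D+2)/2}.$$

Integrating against $\bar p$, we find one labeling for which every post-processing satisfies

$$1-2R\le\tanh(\eta/2)+5De^D\theta^{(D+2)/2}.$$

This is the claimed bound. ∎

*Proof of Theorem 2.* First consider the uniform prior on two neighboring databases with $x=0$ and $x=1$ and the same $v$. The least error of an $\eta$-DP mechanism is $1/(1+e^\eta)$, attained by randomized response. Hence $\eta\ge\epsilon$.

Set $L=\lceil4\eta/\epsilon\rceil+1$, so that $5\le L\le6\eta/\epsilon$, and let $\theta=\eta L/D$. We claim that

$$25\theta\ge\min\{\eta,1\}^{2/(D+2)}.\tag{3}$$

This is clear if $\theta>1/2$. Otherwise $\eta\le D/10$, and Lemma 1 applies. Since the release matches level $\epsilon$,

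$$\frac52De^D\theta^{(D+2)/2}\ge\frac1{1+e^\eta}-\frac1{1+e^{2\eta}}\ge\frac{e^{-\eta}(1-e^{-\eta})}{4}\ge\frac{e^{-D/10}\min\{\eta,1\}}8.$$

Using $D\le1.5^D$, we have $20De^{1.1D}\le5^{D+2}$. This proves (3).

Now substitute $\theta\le6\eta^2/(\epsilon D)$ into (3). If $\eta\ge1$, we get $\eta\ge(\epsilon D/150)^{1/2}$. If $\eta<1$, we get $\eta\ge(\epsilon D/150)^{(D+2)/(2D+2)}$. Both exponents are at most $3/4$, and $150^{3/4}<50$. ∎

**Corollary 2.1.** *Let $0<\epsilon\le1$, $d\ge100$, and $n\ge2d/\epsilon$. Every $\epsilon$-DP release leaves some lookup user with error probability at least $1/(1+e^\epsilon)-2^{-d}$, while a tailored mechanism has error probability at most $e^{1-d/100}$.*

*Proof.* Apply Lemma 1 with $D=d$, $\eta=\epsilon$, and $L=\lfloor d/(50\epsilon)\rfloor$. Then $\theta\le1/50$, so the subtracted term is at most $(d/20)(0.4)^d\le2^{-d}$. Also, $\epsilon(L-1)/2\ge d/100-1$. ∎

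The mechanism of Cho et al. has error $1/(1+e^\epsilon)$ for this user. The given release thus improves on it by at most $2^{-d}$.

### Our Approach: Matching Releases

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $n,d\ge1$ and $0<\epsilon\le1$, each of the three classes has a release that matches level $\epsilon$ with privacy parameter at most*

$$\min\{14\sqrt{\epsilon D},\ C\Lambda(\epsilon,D)\}.$$

*Moreover, for each tailored mechanism, one post-processing has no larger expected loss on every database and for every loss in the class.*

We first show how to estimate the output probabilities of a tailored mechanism with small bias. We then show how to offset that bias.

#### Estimating a tailored mechanism

Let $Q$ be an $\epsilon$-DP mechanism on $\{0,\dots,n\}^D$ with finitely many outputs. Extend it to $\mathbb R^D$ by rounding each coordinate down and clamping it to $[0,n]$. Then

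$$Q_y(u)\le e^{\epsilon(|u-u'|+1)}Q_y(u').\tag{4}$$

Let $N$ have density proportional to $e^{-\gamma|u|}$ on $\mathbb R^D$, and put $m=D/\gamma$. Releasing $z=s+N$ is $\gamma$-DP. The norm $|N|$ has a gamma distribution with shape $D$ and rate $\gamma$. Thus $\mathbb E|N|=m$ and

$$\mathbb Ee^{t|N|}=(1-t/\gamma)^{-D}\le e^{2tm}\qquad(0\le t\le\gamma/2).\tag{5}$$

The estimate $Q(z)$ can have relative bias of order $\epsilon m$. The next lemma reduces this to order $\epsilon w$, for a smaller width $w$, while keeping the estimate a probability vector.

**Lemma 2.** *Suppose that $0<\gamma\le1$, $1\le w\le m$, and*

$$2^{14}\,\epsilon mD\,(7m/w)^{D/2}\le1.\tag{6}$$

*There is a $2\gamma$-DP release of $s$ from which, for every $\epsilon$-DP mechanism $Q$, one can compute a probability vector $T$ such that, for all $s$ and $y$:*

1. *$e^{-2\epsilon w}Q_y(s)\le\mathbb ET_y\le e^{2\epsilon w}Q_y(s)$.*
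2. *$\rho^{-1}Q_y(s)\le T_y\le\rho\,Q_y(s)$, where $\rho$ is a random variable that does not depend on $y$ and satisfies $\mathbb E\rho^2\le5$.*

*Proof.* Condition (6) gives $\epsilon/\gamma\le\epsilon m\le2^{-14}$.

**The release.** Let $w_i=2^iw$ for $0\le i<J$, where $w_{J-1}\le m<2w_{J-1}$. Define

$$\beta_i(u)=\frac{\max\{w_i/2-|u|,\,0\}}{2m}.$$

Draw a level $i$ with probability $\lambda_i$ proportional to $2^{-i/2}$, so that $\lambda_i\ge2^{-i/2}/4$. Draw $U$ uniformly from $[0,w_i)^D$. Give each grid point $c\in U+w_i\mathbb Z^D$ an independent uniform sign $r_c$. Then draw a bit $b\in\{-1,1\}$ with conditional mean

$$h(s)=\sum_cr_c\,\beta_i(c-s).$$

All of these draws are independent of $N$. Release $z=s+N$ together with $i$, $U$, $b$, and the signs in the *window* $\{c:|c-z|\le3m\}$.

The bumps have disjoint interiors and vanish on the boundaries of their cells. Hence $|h|\le1/4$, and $h$ is Lipschitz with constant $1/(2m)\le\gamma/2$. Given $(i,U,r)$, the likelihood ratio of $b$ on neighboring inputs is at most $1+2\gamma/3\le e^\gamma$. The whole release is therefore $2\gamma$-DP.

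**A telescoping identity.** For $0\le i<J$, define the averaging operator

$$(K_if)(s)=\frac1{\kappa_iw_i^D}\int\beta_i(u)\,\mathbb P(|N-u|\le3m)\,f(s+u)\,du,$$

where $\kappa_i$ is chosen so that $K_i1=1$. On the support of $\beta_i$, the probability in the integrand is at least $1/2$ by Markov's inequality. The average of $\beta_i$ over its cell is $w_i/(4m(D+1))$. Hence $\kappa_i\ge w_i/(16mD)$.

Let $K_{-1}$ be the identity, and let $(K_Jf)(s)=\mathbb Ef(s+N)$. All these operators are convolutions, so they commute. Telescoping the products $K_{i-1}K_i$ gives

$$K_0Q_y=K_JK_{J-1}Q_y+\sum_{i=0}^{J-1}K_ig_{i,y},\qquad g_{i,y}:=(K_{i-1}-K_{i+1})Q_y.\tag{7}$$

By (4), $K_iQ_y$ is within a factor $e^{2\epsilon w_i}$ of $Q_y$ for $0\le i<J$. By (4), (5), and Jensen's inequality, $K_JQ_y$ is within a factor $e^{3\epsilon m}$ of $Q_y$. Consequently,

$$|g_{i,y}|\le2\sinh(6\epsilon w_i)\,Q_y\le14\epsilon w_iQ_y,\qquad\sum_yg_{i,y}=0.$$

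**The estimate.** The user computes the probability vector $A_y=(K_{J-1}Q_y)(z)$ and the coefficients

$$a_{y,c}=\frac{g_{i,y}(c)\,\mathbf 1\{|c-z|\le3m\}}{\lambda_i\kappa_i}.$$

The window contains at most $(7m/w_i)^D$ grid points. At each of them, (4) gives $Q_y(c)\le e^{5\epsilon m}A_y\le2A_y$. Using (6), we obtain

$$\|a_y\|_2\le28\epsilon w_iA_y\cdot4\cdot2^{i/2}\cdot\frac{16mD}{w_i}\left(\frac{7m}{w_i}\right)^{D/2}\le1792\,\epsilon mD\left(\frac{7m}{w}\right)^{D/2}A_y\le\frac{A_y}8.$$

Khintchine's inequality states that $\mathbb E|\sum_ct_cr_c|\ge\|t\|_2/\sqrt2$ for every finite real vector $t$ (Szarek, 1976). Thus the functional $\sum_ct_cr_c\mapsto\langle a_y,t\rangle$ has norm at most $2\|a_y\|_2$ on the span of the window's signs in $L^1$. By the Hahn–Banach theorem, there is a function $\tau_y$ of those signs with

$$|\tau_y|\le A_y/4,\qquad\mathbb E_r[\tau_yr_c]=a_{y,c}\quad\text{for every }c.$$

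For $c$ outside the window, both sides of the last equation vanish. We take the solution of least $L^2$ norm, which makes the choice measurable. Set

$$T_y=A_y+b\Big(\tau_y-A_y\sum_{y'}\tau_{y'}\Big).$$

Then $\sum_yT_y=1$ and $A_y/2\le T_y\le3A_y/2$. Property 2 follows from (4) with $\rho=2e^{\epsilon(|N|+2m)}$, since (5) gives $\mathbb E\rho^2\le4e^{8\epsilon m}\le5$.

For property 1, observe that

$$\mathbb E[b\tau_y\mid i,U,z]=\sum_c\beta_i(c-s)\,a_{y,c}.$$

The right side sums to zero over $y$, so the last term of $T_y$ has mean zero. Averaging the right side over $z$, $U$, and $i$ gives $\sum_i(K_ig_{i,y})(s)$. Also, $\mathbb EA_y=(K_JK_{J-1}Q_y)(s)$. By (7), we conclude that $\mathbb ET_y=(K_0Q_y)(s)$, which proves property 1. ∎

#### Offsetting the remaining bias

The next lemma describes the effect of shifting the log-odds of a random probability.

**Lemma 3.** *Let $\phi\in(0,1)$, and let $T\in(0,1)$ be random. Put $X=\operatorname{logit}T-\operatorname{logit}\phi$, and suppose that $\mathbb Ee^{|X|}\le B$. Define*

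$$F(t)=\operatorname{logit}\mathbb E\operatorname{expit}(\operatorname{logit}T+t).$$

*Then, for every real $t$,*

$$|F(t)-\operatorname{logit}\phi-t|\le\ln B\qquad\text{and}\qquad F'(t)\ge B^{-3}.$$

*Proof.* Write $T_t=\operatorname{expit}(\operatorname{logit}T+t)$ and $\phi_t=\operatorname{expit}(\operatorname{logit}\phi+t)$. As a function of $e^X$, the quantity $T_t$ is increasing and concave. Jensen's inequality gives $F(t)\le\operatorname{logit}\phi+t+\ln B$. The same argument for $1-T_t$ and $e^{-X}$ gives the lower bound.

The Lipschitz properties of expit give

$$T_t\le e^{|X|}\phi_t,\qquad1-T_t\le e^{|X|}(1-\phi_t),\qquad T_t(1-T_t)\ge e^{-|X|}\phi_t(1-\phi_t).$$

Therefore

$$F'(t)=\frac{\mathbb E[T_t(1-T_t)]}{\mathbb ET_t\;\mathbb E[1-T_t]}\ge\frac{\mathbb Ee^{-|X|}}{B^2}\ge B^{-3}.\qquad∎$$

#### Proof of Theorem 3

Fix a tailored mechanism. Let $\phi_k(x,v)$ be the probability that its answer exceeds $k$. Here $0\le k<n$ for cohort discovery, and $k=0$ for lookup. We will compute bits $B_k$ from the release such that

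$$\mathbb P(B_k=1)\ge\phi_k(x,v)\ \text{ if }k<x,\qquad\mathbb P(B_k=1)\le\phi_k(x,v)\ \text{ if }k\ge x.\tag{8}$$

**What is estimated.** The release has two independent parts. The first concerns a vector $s$ of $D$ counts and yields estimates $T_k$ of reference probabilities $\phi_k^\circ$.

- For quasiconvex losses, take $s=(x,v)$ and $\phi_k^\circ=\phi_k(x,v)$. Estimate the whole output distribution of the tailored mechanism, and let $T_k$ be the estimated mass above $k$. Then $T_k$ is nonincreasing in $k$.
- For lookup and convex losses, take $s=v$ and $\phi_k^\circ=\phi_k(k,v)$. For each $k$, use the same release to estimate the binary $\epsilon$-DP mechanism that accepts $v$ with probability $\phi_k(k,v)$.

Put $\delta=|x-k-\tfrac12|$, so that $1\le2\delta$ and $|x-k|\le2\delta$. In both cases, privacy of the tailored mechanism gives

$$|\operatorname{logit}\phi_k^\circ-\operatorname{logit}\phi_k(x,v)|\le2\epsilon|x-k|\le4\epsilon\delta.\tag{9}$$

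If $\phi_k$ equals $0$ or $1$ anywhere, then it is constant and $T_k$ equals the same constant. For such $k$ we let $B_k$ be that constant, and (8) holds.

**The shift.** The second part of the release is $W=x+\xi/\gamma'$, where $\xi$ is standard logistic noise. It is $\gamma'$-DP. Define

$$B_k=\mathbf 1\{\operatorname{logit}T_k+\gamma'(W-k-\tfrac12)>0\}.$$

Then $\operatorname{logit}\mathbb P(B_k=1)=F(\gamma'(x-k-\tfrac12))$, where $F$ is the function of Lemma 3 for $T_k$ and $\phi_k^\circ$. We verify (8) for $k<x$ under two choices of the first part. The case $k\ge x$ follows by reversing signs.

**The simple release.** Release $z=s+N$ with $\gamma=4\sqrt{\epsilon D}$, and estimate each mechanism $Q$ by $Q(z)$. Take $\gamma'=10\sqrt{\epsilon D}$.

By (4), we have $|X|\le2\epsilon(|N|+1)$. Since $\epsilon\le\sqrt{\epsilon D}$, inequality (5) gives $\ln\mathbb Ee^{|X|}\le3\sqrt{\epsilon D}$. The first conclusion of Lemma 3 and (9) yield

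$$\operatorname{logit}\mathbb P(B_k=1)-\operatorname{logit}\phi_k(x,v)\ge\delta\left(\gamma'-6\sqrt{\epsilon D}-4\epsilon\right)\ge0.$$

The total privacy parameter is $14\sqrt{\epsilon D}$.

**The refined release.** Now set $\gamma=256\Lambda(\epsilon,D)$. If $\gamma^2\ge\epsilon D$, the simple release already costs at most $14\gamma$.

Otherwise, $\epsilon D<1$ and $\epsilon\le\gamma<1$. Put $w=\gamma/\epsilon$, which lies in $[1,m]$. In this range $\Lambda^{D+1}=(\epsilon D)^{(D+2)/2}$, so the left side of (6) equals

$$2^{14}D\,7^{D/2}\,256^{-(D+1)}\le1.$$

Use the release of Lemma 2, and take $\gamma'=1500\gamma$. Summing the two properties of that lemma over an event and over its complement gives

$$|F(0)-\operatorname{logit}\phi_k^\circ|\le4\epsilon w=4\gamma,\qquad\mathbb Ee^{|X|}\le\mathbb E\rho^2\le5.$$

The second conclusion of Lemma 3 and (9) yield

$$\operatorname{logit}\mathbb P(B_k=1)-\operatorname{logit}\phi_k(x,v)\ge\delta\left(\gamma'/125-8\gamma-4\epsilon\right)\ge0.$$

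The total privacy parameter is $1502\gamma$, so $C=4\cdot10^5$ suffices. Neither release depends on the tailored mechanism, and the server uses the cheaper one.

**The answer.** The user reports $Y=\sum_kB_k$. Let $\Delta_k=\ell(x,k+1)-\ell(x,k)$. We claim that

$$\ell(x,Y)=\ell(x,0)+\sum_{k<Y}\Delta_k\le\ell(x,0)+\sum_kB_k\Delta_k.$$

For lookup there is only one bit, and equality holds. For quasiconvex losses, $B_k$ is nonincreasing in $k$, and equality holds again. For convex losses, the first $Y$ increments are the $Y$ smallest, which gives the inequality.

Finally, $\Delta_k\le0$ for $k<x$ and $\Delta_k\ge0$ for $k\ge x$. Taking expectations and applying (8), we obtain

$$\mathbb E\,\ell(x,Y)\le\ell(x,0)+\sum_k\phi_k(x,v)\Delta_k.$$

The right side is the expected loss of the tailored mechanism at $(x,v)$. ∎

### Suboptimality of Independent Geometric Noise

A natural extension of the system of Cho et al. would answer all $d+1$ count queries separately. This does not attain the optimal exponent for lookup.

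**Theorem 4.** *Let $d\ge1$, $0<\epsilon\le1$, and $n\ge10/\epsilon$. Suppose that each count is released by an independent geometric mechanism, possibly truncated, and let $\eta$ be the largest of their privacy parameters. If this release matches level $\epsilon$ for uniform lookup loss, then*

$$\eta\ge\tfrac17\,\epsilon^{2d/(4d-1)}.$$

Since $2d/(4d-1)<(d+2)/(2d+2)$, this exceeds $\Lambda(\epsilon,d)$ by a polynomial factor as $\epsilon\to0$ with $d$ fixed.

*Proof of Theorem 4.* Truncation is post-processing, so we may omit it. As in Theorem 2, we have $\eta\ge\epsilon$. We may also assume $\eta\le1$. Let $L=\lceil4\eta/\epsilon\rceil\le5\eta/\epsilon$.

Let the coordinates of $v$ be independent, with values $0,L,2L$ taken with probabilities $\frac14,\frac12,\frac14$. Set $x=1$ if an odd number of coordinates equal $L$, and $x=0$ otherwise. Distinct count vectors in this prior are at distance at least $L$. The tailored mechanism of Lemma 1, with $L$ in place of $L-1$, thus has error at most $1/(1+e^{2\eta})$.

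Any geometric mass function $p(j)\propto e^{-\eta'|j|}$ with $\eta'\le\eta$ satisfies

$$p(j-L)+p(j+L)\le2\cosh(\eta L)\,p(j).$$

Its second differences sum to zero, so

$$\frac14\sum_j|p(j-L)-2p(j)+p(j+L)|\le\cosh(\eta L)-1.$$

Apply (2) with $\sigma=2x-1$. After averaging over $v$, the last term is, up to sign, a product of a probability mass function and $d$ such normalized second differences. Every post-processing therefore has error at least

$$\frac1{1+e^\eta}-\frac12(\cosh(\eta L)-1)^d.$$

Comparing with the tailored error gives $(\cosh(\eta L)-1)^d\ge e^{-\eta}\eta/4\ge\eta/11$.

If $\eta L\le1$, then $\cosh(\eta L)-1\le(\eta L)^2$, so $(\eta L)^{2d}\ge\eta/11$. The same conclusion is immediate if $\eta L>1$. Substituting $L\le5\eta/\epsilon$ gives

$$\eta^{4d-1}\ge\frac{\epsilon^{2d}}{11\cdot25^d}\ge\frac{\epsilon^{2d}}{7^{4d-1}}.\qquad∎$$
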